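# Optimal Decomposition Bounds for Multilinear Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a hypergraph formed by gluing pieces along a common hypergraph $\bar G$ that lacks $\kappa$ of its possible edges. Results of Del Pia and Khajavirad give two ways to convexify its Multilinear set: treat the pieces one at a time and link them by $\kappa$ auxiliary variables, or use no auxiliary variables and treat $2^\kappa$ pieces at a time. We determine the exact worst-case trade-off between these two resources. For every $\bar G$, convex constraints on $k$ pieces at a time, linked by $t$ auxiliary variables, suffice for all choices of the pieces if and only if $k+t\ge\kappa+1$. The lower bound holds for arbitrary convex constraints and for arbitrary semialgebraic constraints, even if integer auxiliary variables are free of charge. It is attained by a hypergraph of size polynomial in $\kappa+|V(\bar G)|$ whose edges outside $\bar G$ have cardinality two, so it also applies to the Boolean quadric polytope. In the extreme cases $t=0$ and $k=1$, we show that one new node per piece is enough, by constructing for every incomplete $\bar G$ a facet that involves $\kappa+1$ such pieces.

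*Key words:* Multilinear polytope; Boolean quadric polytope; Decomposition; Extended formulations; Helly's theorem; Lower bounds

## 1 Introduction

Convex relaxations of large polynomial optimization problems are usually assembled from convex hulls of small substructures. If the result is too weak, one can convexify larger substructures, or coordinate the existing ones through new variables. In this paper we determine how much of each is needed, in the worst case, to obtain the exact convex hull across a given separator.

Let $G=(V,E)$ be a hypergraph whose edges have cardinality at least two. Its *Multilinear set* is
$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v,\ e\in E\Big\},$$
and its *Multilinear polytope* is $\mathrm{MP}_G=\operatorname{conv}\mathcal S_G$. For a graph, this is the Boolean quadric polytope $\mathrm{QP}_G$ of Padberg [11]. We write $x^e=\prod_{v\in e}x_v$. The points of $\mathrm{MP}_G$ are the *moment vectors* of the probability distributions on $\{0,1\}^V$, that is, the vectors listing the expectations of $x_v$, $v\in V$, and of $x^e$, $e\in E$. The *section hypergraph* induced by $W\subseteq V$ consists of $W$ and all edges contained in $W$.

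Fix a hypergraph $\bar G$ with node set $S$, and let $s=|S|$. Let $M$ be the family of subsets of $S$ of cardinality at least two that are not edges of $\bar G$. The number $\kappa=|M|$ is the *incompleteness number* of $\bar G$ [5]. We say that $G$ is *glued along $\bar G$* from the *pieces* $G_j$, $j\in J$, if $|J|\ge2$, the $G_j$ are section hypergraphs of $G$ with union $G$, and $G_i\cap G_j=\bar G$ for $i\ne j$. We split a vector $z\in\mathbb R^{V\cup E}$ into a block $z^0$, indexed by the nodes and edges of $\bar G$, and blocks $z^j$, indexed by the remaining nodes and edges of $G_j$. For $K\subseteq J$, let $z^K=(z^j)_{j\in K}$ and $G_K=\bigcup_{j\in K}G_j$.

Given integers $k\ge1$ and $t\ge0$, a *$(k,t)$-formulation* of a set $P\subseteq\mathbb R^{V\cup E}$ is a family of sets $Q_K$ such that
$$P=\big\{z:\ \exists w\in\mathbb R^t\text{ with }(z^0,z^K,w)\in Q_K\text{ for all }K\subseteq J,\ 1\le|K|\le k\big\}.\tag{1}$$
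The formulation is polyhedral, convex, or semialgebraic if all the $Q_K$ are. The components of $w$ are the *linking variables*, and they need not represent monomials. There is no limit on the complexity of $Q_K$. In particular, variables that occur in only one $Q_K$ can be projected out and are not counted.

We call $\mathcal S_G$ *$(k,t)$-decomposable* if $\mathrm{MP}_G$ has a convex $(k,t)$-formulation. When $t=0$, each $Q_K$ contains the projection $\mathrm{MP}_{G_K}$ of $\mathrm{MP}_G$ and can be replaced by it. Thus $(k,0)$-decomposability is decomposability into the sets $\mathcal S_{G_K}$ in the sense of [5].

Del Pia and Khajavirad [5] prove that $\mathcal S_G$ is $(1,0)$-decomposable when $\kappa=0$. For every $\bar G$ with $\kappa\ge1$ they give two pieces, each with one new node, for which this fails. By adding the missing edges and then eliminating their variables, they also prove $(2^\kappa,0)$-decomposability. Keeping those variables gives a $(1,\kappa)$-formulation, which is the mechanism behind formulations based on treewidth [3, 13]. Further decomposition results rely on special structure, such as acyclicity [6]. Lower bounds on extension complexity, such as those in [2], count inequalities, which are free in (1).

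The closest results come from the study of Bell inequalities. Zambrini Cruzeiro and Gisin [15] determine how many settings of one party a facet can require. For binary outcomes, their theorem says that if $\bar G$ has no edges and each piece adds one node adjacent to all of $S$, then a facet involves at most $\kappa+1=2^s-s$ pieces, and this number is attained. Their upper bound uses Helly's theorem. Yang and Qian [14] give further attributions for that bound and prove its sharpness for several fixed parties. With binary outcomes for those parties, their setting corresponds to the hypergraph of partial transversals of a partition of $S$. These results concern $t=0$ and particular families of hypergraphs $\bar G$.

In Section 2, we prove that for every $\bar G$, all Multilinear sets glued along $\bar G$ are $(k,t)$-decomposable if and only if
$$k+t\ \ge\ \kappa+1.\tag{2}$$
Sufficiency follows from the Helly argument just mentioned. Our main contribution is necessity: in the worst case, each linking variable saves only one piece, however it is defined. Neither integer variables nor nonconvex semialgebraic formulations improve on (2). The example has size polynomial in $s+\kappa$, and it is a graph whenever $\bar G$ is.

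In Section 3, we restrict each piece to one new node. We construct an explicit facet involving $\kappa+1$ pieces for every incomplete $\bar G$, which extends the binary case of [15] to all intersection hypergraphs. For these pieces we obtain the weaker bound $k(t+1)\ge\kappa+1$, which agrees with (2) when $t=0$ or $k=1$.

## 2 Decomposability of Multilinear sets with linking variables

Let $G_j^+$ be obtained from $G_j$ by adding the members of $M$ as edges. We write the points of its space as $(z^0,u,z^j)$, with $u\in\mathbb R^M$. Theorem 2 of [5] states that a Multilinear set glued along a complete hypergraph is $(1,0)$-decomposable. Applying it to the pieces $G_j^+$ and projecting out $u$, we obtain
$$z\in\mathrm{MP}_G\iff\exists u\in\mathbb R^M\text{ such that }(z^0,u,z^j)\in\mathrm{MP}_{G_j^+}\text{ for all }j\in J.\tag{3}$$

### 2.1 A sufficient condition for $(k,t)$-decomposability

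**Theorem 1.** *Let $G$ be glued along a hypergraph with incompleteness number $\kappa$. If $k+t\ge\kappa+1$, then $\mathrm{MP}_G$ has a polyhedral $(k,t)$-formulation.*

*Proof.* Surplus linking variables can be ignored, so assume $t\le\kappa$. Write $u=(w,u')$ with $w\in\mathbb R^t$ and $u'\in\mathbb R^{\kappa-t}$, and consider the convex sets
$$C_j(z,w)=\{u':(z^0,w,u',z^j)\in\mathrm{MP}_{G_j^+}\}.$$
Let $Q_K$ consist of the points $(z^0,z^K,w)$ for which $\bigcap_{j\in K}C_j(z,w)\neq\emptyset$. This set is a projection of a polytope. Since $k\ge\kappa-t+1$, Helly's theorem shows that $(z,w)$ satisfies all constraints in (1) if and only if $\bigcap_{j\in J}C_j(z,w)\ne\emptyset$. The result follows from (3). □

In particular, $2^\kappa$ can be replaced by $\kappa+1$ in Theorem 4 of [5].

### 2.2 A necessary condition for $(k,t)$-decomposability

A single constraint involving $\kappa+1$ pieces is not enough to prove the converse. For instance, the equation $b_0+\dots+b_\kappa=0$ can be checked by splitting its terms into $t+1$ groups and using $t$ of the group sums as linking variables. Both $k$ and $t$ can then be of order $\sqrt\kappa$.

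We therefore need many constraints that no choice of linking variables shortens simultaneously. We build pieces whose blocks $z^j$ reveal one prescribed linear function of $u$ and nothing else, and we then choose these functions generically. This takes three lemmata.

The first lemma enforces an arbitrary relation through the moments of a graph, while these moments depend only on the means of the related variables. It uses the masking technique for private circuits [9], with the gate of Trichina [12]. Broadbent and Grilo [4] use a related idea for quantum marginals.

**Lemma 1.** *Let $R\subseteq\{0,1\}^X$ be nonempty and recognized by a circuit with $c\ge1$ binary NAND gates. There are a graph $H$ with $O(|X|+c)$ nodes and edges, containing $X$ as a stable set, and an affine map $\psi:\mathbb R^X\to\mathbb R^{V(H)\cup E(H)}$ with $\psi(\xi)_v=\xi_v$ for $v\in X$, such that:*

*(i) Every distribution on $R$ with mean $\xi$ extends to a distribution on $\{0,1\}^{V(H)}$ with moment vector $\psi(\xi)$.*

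*(ii) If a distribution on $\{0,1\}^{V(H)}$ has moment vector $\psi(\xi)$ for some $\xi\in\operatorname{conv}R$, then its marginal on $X$ is supported on $R$.*

*Proof.* Make two copies of every variable and of every gate, and call the copies *signals*. Each copy of a gate reads the first copy of its first argument and the second copy of its second argument. Hence its two arguments are distinct signals. Let $\sigma(x)$ be the value of the signal $\sigma$ on input $x$. We may assume that the output is computed by a gate.

We identify nodes with their binary variables, and $\oplus$ denotes addition modulo two. Let $\alpha,\beta,\gamma$ be three distinct existing nodes, the last possibly complemented. To *add a cell* on $(\alpha,\beta,\gamma)$ means to create three nodes $p,q,r$, make the six nodes pairwise adjacent, and record the equation
$$\alpha+\beta+2\gamma=p+2q+4r.$$
For binary values, this equation holds exactly when $p=\alpha\oplus\beta$, $q=\alpha\beta\oplus\gamma$, and $r=\alpha\beta\gamma$.

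Start with the isolated nodes $X$, and process the signals in topological order. For each signal $\sigma$, create a node $\sigma^0$, which we call a *coin*, and define a node $\sigma^1$ as follows.

- Suppose that $\sigma$ is a copy of $v\in X$. Create another coin $\gamma$, add a cell on $(v,\sigma^0,\gamma)$, and let $\sigma^1$ be its node $p$.
- Suppose that $\sigma$ is a gate with arguments $\rho,\tau$. Put $\gamma_0=1-\sigma^0$, and list $\{0,1\}^2$ as $(i_l,j_l)$, $l=1,\dots,4$. For each $l$ in turn, add a cell on $(\rho^{i_l},\tau^{j_l},\gamma_{l-1})$ and let $\gamma_l$ be its node $q$. Set $\sigma^1=\gamma_4$.

In the second case, the cell equations give
$$\sigma^0\oplus\sigma^1=1\oplus(\rho^0\oplus\rho^1)(\tau^0\oplus\tau^1).$$
By induction, the values $x$ on $X$ and the values of the coins determine a unique binary solution of the cell equations, and it satisfies
$$\sigma^1=\sigma^0\oplus\sigma(x)\quad\text{for every signal }\sigma.\tag{4}$$

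Finally, for one copy $\theta$ of the output gate, add the edge $\{\theta^0,\theta^1\}$ and record the equation $\theta^0+\theta^1=1$. Given the cell equations, it holds exactly when $x\in R$. This completes $H$. No cell contains two nodes of $X$, so $X$ is stable.

To prove (i), draw $x$ from the given distribution. Draw the coins uniformly, independently of each other and of $x$, and solve the cell equations. We examine the moments in turn.

In a cell belonging to a variable $v$, the triple $(v,\sigma^0,\gamma)$ consists of a bit with mean $\xi_v$ and two independent uniform bits. All moments within this cell are therefore fixed affine functions of $\xi_v$.

Now consider a cell belonging to a gate, and condition on $x$. By (4), the bits $\rho^{i_l}$ and $\tau^{j_l}$ are obtained from $\rho^0$ and $\tau^0$ by adding constants modulo two. The bit $\gamma_{l-1}$ is obtained from $\sigma^0$ by adding a function of $(\rho^0,\tau^0)$. The three arguments of the cell are thus a bijective image of three distinct coins, and so they are uniform on $\{0,1\}^3$. All moments within this cell are constants.

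Every node and edge of $H$ lies in a cell, except for $\{\theta^0,\theta^1\}$, whose moment is zero. This defines $\psi$ and proves (i).

To prove (ii), let $\Phi$ be the sum of the squared residuals of all recorded equations. The nodes of each equation form a clique, so the expectation of $\Phi$ is determined by the moment vector. For $\xi\in\operatorname{conv}R$, the construction above gives a distribution with moment vector $\psi(\xi)$ under which $\Phi=0$. Since $\Phi\ge0$, every distribution with this moment vector satisfies all the equations with probability one, and these imply $x\in R$. □

Let $z^*$ and $u^*$ be the moments of the uniform distribution on $\{0,1\}^S$, indexed by $\bar G$ and by $M$, respectively. The next lemma gives a piece that reveals exactly one linear function of $u$ near $u^*$.

**Lemma 2.** *Let $\kappa\ge1$, $B\ge2$, and $a\in\{0,\dots,B-1\}^M$. There is a hypergraph $G_a$ in which $S$ induces $\bar G$, with the following properties. It is obtained from $\bar G$ by adding nodes and edges of cardinality two, whose number is polynomial in $s+\kappa+\log B$. Moreover, there are an affine map $\zeta$ from $\mathbb R$ to the space of the added nodes and edges, and a neighborhood $U$ of $u^*$, such that for every $u\in U$:*

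*(i) $(z^*,u,\zeta(a\cdot u))\in\mathrm{MP}_{G_a^+}$.*

*(ii) If $u'\in\mathbb R^M$ and $(z^*,u',\zeta(a\cdot u))\in\mathrm{MP}_{G_a^+}$, then $a\cdot u'=a\cdot u$.*

*Proof.* Let $h(x)=\sum_{e\in M}a_ex^e$ and $L=\lceil\log_2(\kappa B)\rceil$, so that $0\le h<2^L$ on $\{0,1\}^S$. We encode $h$ in a redundant binary system. Let $Y=\{0,\dots,L-1\}\times\{1,2,3\}$, with weights $\omega_{(i,l)}=2^i$ and unit vectors $\mathbf e_{i,l}\in\mathbb R^Y$. Define
$$R=\{(x,y)\in\{0,1\}^S\times\{0,1\}^Y:\ \omega\cdot y=h(x)+2^L-1\}.$$
This relation has a circuit of size polynomial in $s+\kappa+L$. Apply Lemma 1 with $X=S\cup Y$, and let $G_a=\bar G\cup H$. As $S$ is stable in $H$, it induces $\bar G$ in $G_a$.

We need two properties of $R$. First, every $x$ occurs in $R$: if $h(x)$ has binary digits $b_i$, set $1+b_i$ of the three bits of weight $2^i$ to one.

Second, the differences of the vectors $y$ with $(0,y)\in R$ span $\omega^\perp$. Indeed, $h(0)=0$, so $\sum_i\mathbf e_{i,1}$ is one such vector. We obtain another by adding to it any one of
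$$\mathbf e_{i,l}-\mathbf e_{i,1}\quad(0\le i<L,\ l=2,3),\qquad \mathbf e_{i,2}+\mathbf e_{i,3}-\mathbf e_{i+1,1}\quad(0\le i<L-1).$$
These $3L-1$ vectors are linearly independent.

Consider the linear map that sends $\pi\in\mathbb R^R$ to $(\mu,\eta)$, where $\mu(x)=\sum_y\pi(x,y)$ and $\eta=\sum_{x,y}\pi(x,y)\,y$. Its image lies in
$$A=\Big\{(\mu,\eta):\ \omega\cdot\eta=\sum_x\mu(x)\,(h(x)+2^L-1)\Big\}.$$
By the first property every $\mu$ is attained, and by the second the image contains $\{0\}\times\omega^\perp$. Hence the image equals $A$.

Choose a strictly positive distribution on $R$ whose marginal $\mu^*$ on $S$ is uniform, and let $(\mu^*,\eta^*)$ be its image. A surjective linear map is open. Therefore every point of $A$ close to $(\mu^*,\eta^*)$ is the image of a positive vector.

The monomials form a basis of the functions on $\{0,1\}^S$. Thus for each $u$ there is a unique signed measure $\mu_u$ of total mass one with moments $(z^*,u)$. It depends affinely on $u$, and $\mu_{u^*}=\mu^*$. For $b\in\mathbb R$, put
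$$\eta(b)=\eta^*+(b-a\cdot u^*)\,\mathbf e_{0,1},$$
so that $\omega\cdot\eta(b)=b+2^L-1$. Then $(\mu_u,\eta(a\cdot u))\in A$. Consequently, for $u$ in a neighborhood $U$ of $u^*$, there is a distribution on $R$ with marginal $\mu_u$ and mean $(\frac12\mathbf 1,\eta(a\cdot u))$.

Let $\zeta(b)$ be obtained from $\psi(\frac12\mathbf 1,\eta(b))$ by deleting the coordinates of the nodes in $S$. Statement (i) follows from Lemma 1(i).

For (ii), take a distribution with moment vector $(z^*,u',\zeta(a\cdot u))$. Its moment vector on $H$ is $\psi(\frac12\mathbf 1,\eta(a\cdot u))$, so by Lemma 1(ii) we have $(x,y)\in R$ with probability one. Taking expectations in the equation that defines $R$ gives
$$a\cdot u'+2^L-1=\omega\cdot\eta(a\cdot u)=a\cdot u+2^L-1.\qquad\square$$

We now choose the linear functions. The bound on their coefficients comes from an annihilating polynomial, a standard device in algebraic complexity (cf. [8]).

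**Lemma 3.** *Let $\kappa\ge1$ and $n=2\kappa^3$. There are vectors $a_1,\dots,a_n\in\{0,\dots,B-1\}^\kappa$, where $\log B=O(\kappa^4\log(2\kappa))$, such that:*

*(i) Any $n-1$ of them span $\mathbb R^\kappa$.*

*(ii) For every $t<\kappa$ and all $f_1,\dots,f_t\in\mathbb R^\kappa$, there is an index $j$ such that*
$$a_j\notin\operatorname{span}\big(\{f_1,\dots,f_t\}\cup\{a_i:i\in I\}\big)$$
*for every $I\subseteq\{1,\dots,n\}\setminus\{j\}$ with $|I|\le\kappa-t-1$.*

*Proof.* Regard $(a_1,\dots,a_n)$ as a point of $\mathbb R^N$, where $N=n\kappa$. A *pattern* consists of a number $t<\kappa$ and, for each $j$, a set $I_j$ of $\kappa-t-1$ indices other than $j$. There are at most $\kappa\, n^{(\kappa-1)n}\le n^N$ patterns. A point *fits* the pattern if there are $f_1,\dots,f_t$ such that every $a_j$ lies in the span of these vectors and the $a_i$, $i\in I_j$. Every point that violates (ii) fits some pattern.

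Fix a pattern. Given a linear order of the indices, call $j$ *late* if it follows all members of $I_j$. In a uniformly random order, $j$ is late with probability $1/(\kappa-t)$. We can therefore fix an order with $\lambda\ge n/\kappa=2\kappa^2$ late indices.

Every point that fits the pattern can be generated in this order from the following parameters: the entries of $f_1,\dots,f_t$, the entries of $a_j$ for each index that is not late, and the $\kappa-1$ coefficients of a linear combination for each late index. The number of parameters is
$$t\kappa+(n-\lambda)\kappa+\lambda(\kappa-1)=N+t\kappa-\lambda\le N-1.$$
The entries of the $i$-th vector generated have degree at most $i+1$ in the parameters. Thus all points that fit the pattern lie in the image of a polynomial map $\Psi:\mathbb R^{N-1}\to\mathbb R^N$ of degree at most $n+1$.

Let $\delta=(n+1)N$ and $D=\delta^N$. The polynomials on $\mathbb R^N$ of degree less than $D$ in each variable form a space of dimension $D^N$. Their compositions with $\Psi$ have degree less than $\delta D$, and so lie in a space of dimension at most $(\delta D)^{N-1}<D^N$. Hence some nonzero polynomial of degree less than $D$ in each variable vanishes at all points that fit the pattern.

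Multiply these polynomials over all patterns, and multiply the result by $\det(a_1,\dots,a_\kappa)\det(a_{\kappa+1},\dots,a_{2\kappa})$. The product is a nonzero polynomial whose degree in each variable is at most $n^N(D-1)+1$, which is less than $B:=n^ND$. It is therefore nonzero at some point of $\{0,\dots,B-1\}^N$. This point fits no pattern and contains two disjoint bases, so it satisfies (i) and (ii). Finally, $\log B=N\log(n\delta)=O(\kappa^4\log(2\kappa))$. □

We can now prove the main result.

**Theorem 2.** *Let $\bar G$ be a hypergraph with $s$ nodes and incompleteness number $\kappa\ge1$. There is a hypergraph $G$, glued along $\bar G$ from $2\kappa^3$ pieces, such that:*

*(i) All edges of $G$ outside $\bar G$ have cardinality two, and the number of nodes and edges outside $\bar G$ is polynomial in $s+\kappa$.*

*(ii) If $k\ge1$, $t\ge0$, and $k+t\le\kappa$, then $\mathrm{MP}_G$ is not a finite or countable union of sets that each have a convex or a semialgebraic $(k,t)$-formulation. In particular, $\mathcal S_G$ is not $(k,t)$-decomposable.*

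The size bounds in the abstract and the introduction are meant in the sense of (i): they do not count the edges of the given hypergraph $\bar G$.

*Proof.* Identify $\mathbb R^M$ with $\mathbb R^\kappa$, and take the vectors $a_j$, $j\in J=\{1,\dots,n\}$, of Lemma 3. Apply Lemma 2 to each $a_j$, using disjoint sets of new nodes, to obtain pieces $G_j$ and affine maps $\zeta_j$. The union $G$ of the pieces satisfies (i).

Let $U$ be an open ball around $u^*$ that is contained in all the neighborhoods given by Lemma 2. For $u\in U$, define
$$z(u)=\big(z^*,\ \zeta_1(a_1\cdot u),\dots,\zeta_n(a_n\cdot u)\big).$$
By Lemma 2(i) and (3), we have $z(u)\in\mathrm{MP}_G$.

Suppose that $k+t\le\kappa$ and that $\mathrm{MP}_G$ is a union as in (ii). For each member $P$ of the union, with formulation $(Q_K)$, let
$$\Gamma_P=\{(u,w)\in U\times\mathbb R^t:\ (z^*,z^K(u),w)\in Q_K\text{ for all }K\}.$$
This set is convex or semialgebraic, and so is its projection on $U$. These projections cover $U$. A convex or semialgebraic set with empty interior has measure zero, so the projection of some $\Gamma_P$ has nonempty interior. Fix this $P$ and its formulation.

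There are a nonempty open set $U'\subseteq U$ and a $C^1$ map $\varphi:U'\to\mathbb R^t$ such that
$$(z^*,z^K(u),\varphi(u))\in Q_K\quad\text{for all }u\in U'\text{ and all }K.\tag{5}$$
In the convex case, choose $\kappa+1$ points of $\Gamma_P$ with affinely independent projections, and interpolate affinely over the interior of the simplex that these projections span. In the semialgebraic case, $\Gamma_P$ has a semialgebraic section over its projection, and a semialgebraic map on an open set is $C^1$ on a dense open subset [7, Chapters 6 and 7].

For $I\subseteq J$, define
$$F_I(u)=\big(\varphi(u),\,(a_i\cdot u)_{i\in I}\big).$$
The points where the Jacobian of $F_I$ attains its largest rank form an open set. By shrinking $U'$ once for each $I$, we may assume that every $F_I$ has constant rank on $U'$.

Fix $\bar u\in U'$. Apply Lemma 3(ii) to the gradients of the $t$ components of $\varphi$ at $\bar u$, and let $j$ be the resulting index. We will change the $j$-th block of $z(\bar u)$ without violating any constraint of the formulation.

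Let $I\subseteq J\setminus\{j\}$ with $|I|\le k-1$. Since $k-1\le\kappa-t-1$, the vector $a_j$ is not in the row space of the Jacobian of $F_I$ at $\bar u$. Thus the kernel of this Jacobian contains a vector $v$ with $a_j\cdot v\ne0$. By the constant rank theorem, $v$ is the tangent at $\bar u$ of a $C^1$ curve in $U'$ along which $F_I$ is constant. On this curve, $a_j\cdot u$ takes all values close to $a_j\cdot\bar u$.

There are finitely many such sets $I$. We can therefore choose a single number $b\ne a_j\cdot\bar u$ and points $u_I\in U'$ such that, for each of them,
$$\varphi(u_I)=\varphi(\bar u),\qquad a_i\cdot u_I=a_i\cdot\bar u\quad(i\in I),\qquad a_j\cdot u_I=b.\tag{6}$$

Let $\hat z$ be obtained from $z(\bar u)$ by replacing its $j$-th block by $\zeta_j(b)$. We claim that $(z^*,\hat z^K,\varphi(\bar u))\in Q_K$ for every $K$ with $1\le|K|\le k$. If $j\notin K$, this is (5) at $\bar u$. If $K=I\cup\{j\}$, then by (6) it is (5) at $u_I$. Hence $\hat z\in P\subseteq\mathrm{MP}_G$.

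By (3), there is $u'$ with $(z^*,u',\hat z^i)\in\mathrm{MP}_{G_i^+}$ for all $i\in J$. For $i\ne j$, Lemma 2(ii) at $\bar u$ gives $a_i\cdot u'=a_i\cdot\bar u$. By Lemma 3(i), it follows that $u'=\bar u$. For the piece $j$, Lemma 2(ii) at $u_\emptyset$ gives $a_j\cdot u'=b$. This contradicts $b\ne a_j\cdot\bar u$. □

The unions in Theorem 2 account for integer variables. If a convex or semialgebraic formulation has $t$ continuous linking variables and any finite number of integer ones, then fixing the integer variables in all possible ways yields such a union. Some regularity of the sets $Q_K$ is indispensable, since with arbitrary sets one real number could encode the whole vector $z$.

For the Boolean quadric polytope, Theorems 1 and 2 give the following.

**Corollary 1.** *Let $\bar G$ be a graph with $s$ nodes and $m$ edges. Then $\mathrm{QP}_G$ has a convex $(k,t)$-formulation for every graph $G$ glued along $\bar G$ if and only if $k+t\ge2^s-s-m$.*

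Padberg [11] asked whether the Boolean quadric polytope decomposes along cliques of more than two nodes, and [5] answers in the negative. Corollary 1 measures the failure exactly: along a clique of $s$ nodes, the threshold for $k+t$ is $2^s-s-\binom s2$.

## 3 Decomposability of Multilinear sets with one new node per piece

Let $\bar G^{(n)}$ be obtained from $\bar G$ by adding $n\ge2$ nodes, each joined to every node of $S$ by an edge of cardinality two. Each new node, together with $S$, induces one piece. In this section we show that these simple pieces already attain both ends of the trade-off.

For an affine function $\ell$ on $\mathbb R^S$, let $\ell_+=\max\{\ell,0\}$. We identify its restriction to $\{0,1\}^S$ with the corresponding multilinear polynomial. Call a nonconstant affine function $\ell$ *rigid* if every affine function that vanishes at the binary zeros of $\ell$ is a multiple of $\ell$.

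For $e\subseteq S$ and an integer $q$ with $1\le q<|e|$, the function $q-\sum_{v\in e}x_v$ is rigid. To see this, take an affine function that vanishes at its binary zeros. Flipping a coordinate outside $e$ shows that its coefficient is zero. Exchanging a zero and a one inside $e$ shows that the coefficients in $e$ are equal. Rigidity is preserved by nonzero scaling and by complementing variables.

Our facet proof follows the criterion of [15, Proposition 4]; see also [14, Theorem 3.1]. The new ingredient is the next lemma, which works for an arbitrary family $M$.

**Lemma 4.** *Let $\kappa\ge1$. There are rigid functions $\ell^0$ and $\ell^e$, $e\in M$, such that:*

*(i) In $g=\ell^0_++\sum_{e\in M}\ell^e_+$, the coefficient of $x^e$ is zero for every $e\in M$.*

*(ii) Each $\ell^e_+$ is a nonzero multiple of $x^e$ plus terms of lower degree.*

*Proof.* Let $\ell^0=1-\sum_{v\in S}x_v$. Then $\ell^0_+=\prod_{v\in S}(1-x_v)$, in which $x^e$ has coefficient $(-1)^{|e|}$. Start with $g=\ell^0_+$, and process the members of $M$ in order of nonincreasing cardinality, adding one function $\ell_+^e$ to $g$ each time.

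We maintain the following invariant, which holds initially. Processed members of $M$ have coefficient zero in $g$. Unprocessed members have nonzero coefficients, and those of cardinality two have positive coefficients.

Let $e$ be the next set, let $c$ be its current coefficient, and let $r=|e|$. Three cases arise.

(a) $c<0$. Take $\ell^e=|c|\big(1-\sum_{v\in e}(1-x_v)\big)$. Then $\ell^e_+=-c\,x^e$, and no other coefficient changes.

(b) $c>0$, and for some $v\in e$ the set $e\setminus\{v\}$ either is not in $M$ or has a coefficient different from $-c$. Take
$$\ell^e=c\Big(1-x_v-\sum_{v'\in e\setminus\{v\}}(1-x_{v'})\Big),\qquad\text{so that}\qquad\ell^e_+=c\,x^{e\setminus\{v\}}-c\,x^e.$$
The coefficient of $e\setminus\{v\}$ increases by $c$. If this set is in $M$, its coefficient remains nonzero.

(c) $c>0$, and all sets $e\setminus\{v\}$, $v\in e$, are in $M$ and have coefficient $-c$. By the invariant they are not pairs, so $r\ge4$. Take
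$$\ell^e=\frac c{r-2}\Big(2-\sum_{v\in e}(1-x_v)\Big),\qquad\text{so that}\qquad\ell^e_+=\frac c{r-2}\sum_{v\in e}x^{e\setminus\{v\}}-c\,x^e.$$
The last identity is checked by considering the points with no zero, one zero, and at least two zeros in $e$. Each set $e\setminus\{v\}$ now has coefficient $-c+c/(r-2)\ne0$.

In each case $\ell^e$ is rigid, (ii) holds, and the invariant is preserved. At the end, (i) holds. □

**Theorem 3.** *Let $\bar G$ be a hypergraph with incompleteness number $\kappa\ge1$, and let $n\ge\kappa+1$. Then $\mathrm{MP}_{\bar G^{(n)}}$ has a facet-defining inequality with nonzero coefficients in exactly $\kappa+1$ of the blocks $z^1,\dots,z^n$.*

*Proof.* Rename the functions of Lemma 4 as $\ell^1,\dots,\ell^{\kappa+1}$, with $\ell^0$ last, and set $\ell^j=0$ for $j>\kappa+1$. Let $y_j$ be the variable of the $j$-th new node. On binary points we have
$$\sum_{j=1}^ny_j\,\ell^j(x)\le g(x).\tag{7}$$
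By Lemma 4(i), every nonconstant monomial in (7) corresponds to a node or an edge of $\bar G^{(n)}$. So (7) is a valid linear inequality for the Multilinear polytope, and it involves exactly $\kappa+1$ blocks. A binary point is tight exactly when $y_j\ell^j(x)=\ell^j_+(x)$ for all $j$. In particular, every $x$ extends to a tight point.

Since the monomials are linearly independent, the polytope is full-dimensional. It thus suffices to show that every linear equation satisfied by all tight points is a multiple of the equation associated with (7). Such an equation has the form
$$\sum_jy_j\,\tilde\ell^j(x)=\tilde g(x),$$
where each $\tilde\ell^j$ is affine and $\tilde g$ contains no monomial $x^e$ with $e\in M$.

If $\ell^j(x)=0$, then flipping $y_j$ preserves tightness, and so $\tilde\ell^j(x)=0$. Hence $\tilde\ell^j=0$ for $j>\kappa+1$, and by rigidity $\tilde\ell^j=\lambda_j\ell^j$ for $j\le\kappa+1$. Evaluating at a tight point above each $x$ gives $\tilde g=\sum_{j\le\kappa+1}\lambda_j\ell^j_+$. Therefore
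$$\tilde g-\lambda_{\kappa+1}\,g=\sum_{j=1}^{\kappa}(\lambda_j-\lambda_{\kappa+1})\,\ell^j_+.$$

Suppose that some multiplier on the right is nonzero, and choose one whose associated set $e\in M$ has the largest cardinality. By Lemma 4(ii), the monomial $x^e$ appears on the right, whereas it does not appear on the left. Thus all $\lambda_j$ are equal, and the result follows. □

**Corollary 2.** *Let $\kappa\ge1$ and $n\ge\kappa+1$. If $\mathcal S_{\bar G^{(n)}}$ is $(k,t)$-decomposable, then $k(t+1)\ge\kappa+1$. In particular, this set is $(k,0)$-decomposable if and only if $k\ge\kappa+1$, and it is $(1,t)$-decomposable if and only if $t\ge\kappa$.*

*Proof.* Write $G=\bar G^{(n)}$, and take a convex $(k,t)$-formulation of $\mathrm{MP}_G$. Suppose that $(z^0,z^I)\in\mathrm{MP}_{G_I}$ whenever $1\le|I|\le k(t+1)$. Each such vector extends to a point of $\mathrm{MP}_G$. Hence any $t+1$ of the convex sets $\{w:(z^0,z^K,w)\in Q_K\}\subseteq\mathbb R^t$ have a common point. By Helly's theorem they all do, and so $z\in\mathrm{MP}_G$.

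It follows that $\mathrm{MP}_G$ is described by finitely many inequalities, each involving at most $k(t+1)$ blocks. One of them must be a positive multiple of the inequality in Theorem 3. The last assertion follows by combining this bound with Theorem 1. □

**Example 1.** Let $\bar G$ be the complete graph on four nodes. Then $M$ consists of $S$ and its four triples, so $\kappa=5$. In Lemma 4, case (c) applies to $S$, and case (a) then applies to each triple. Write $\sigma=x_1+x_2+x_3+x_4$. After multiplication by two and relabeling of the new nodes, inequality (7) reads
$$\sum_{i=1}^4y_i(\sigma-x_i-2)+y_5(\sigma-2)+2y_6(1-\sigma)\le(\sigma-1)(\sigma-2).$$
Its linearization defines a facet of $\mathrm{QP}_{\bar G^{(n)}}$ for every $n\ge6$. Without linking variables, it is thus necessary and sufficient to convexify six pieces at a time. The bounds in [5] place this number between $2$ and $32$. ◇

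We conclude with two questions. The pieces in Theorem 2 are much larger than those in Theorem 3, and we do not know whether $\bar G^{(n)}$ requires $k+t\ge\kappa+1$ for large $n$ when $k\ge2$ and $t\ge1$. Also, our lower bounds concern exact descriptions of the convex hull. It would be interesting to determine the trade-off between $k$ and $t$ for relaxations of a prescribed accuracy.
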